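# Dimension-Independent Limits on Robust Control Design with Lifted LPV Models of Unstable Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a rich enough lifting can make the approximation error of a lifted linear parameter-varying (LPV) model negligible in closed loop. The plants are discrete-time and twice continuously differentiable. The models have an unscheduled state matrix, a linear state reconstruction, and an error bounded in $\ell_2$ by the plant signals. First, the closed-loop gain of the error channel is bounded below independently of the lifting function, its dimension, and the controller. The bound is positive whenever the unforced dynamics are nonlinear on the unstable subspace near the equilibrium. For small envelopes around a hyperbolic equilibrium with a stabilizable linearization, the leading term of the optimal gain is then determined, up to constant factors, by the nonlinearity on that subspace alone. For hyperbolic equilibria, excluding unstable ones with linear dynamics on that subspace, a necessary and sufficient condition is given for the optimal gain to vanish. Finally, under a nondegeneracy condition on the dominant unstable modes, every model that predicts accurately for $T$ steps has a robust performance level of order at least $\rho^T$, where $\rho$ is the spectral radius of the linearization. This order is attained if the equilibrium is hyperbolic and is the only complete orbit in the envelope.

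**Keywords:** Lifted models, Koopman operator, LPV control, robust control, fundamental limitations

## 1 Introduction

Jacobian linearization makes linear robust control available for nonlinear systems, but its error grows with the operating envelope. Lifting methods try to remove this error by adding nonlinear functions of the state as coordinates [2]. The unforced lifted dynamics are linear, and the inputs enter through a matrix that may depend on the state and input [3]. The result is an LPV model with a constant state matrix and a scheduled input matrix. Linear time-invariant (LTI) and bilinear lifted models are special cases.

Sinha and Farhood [1] learn such a model, enclose its uncertain initial states in ellipsoids, and design controllers by convex synthesis and integral quadratic constraint (IQC) analysis. Their guarantees concern the model. They leave open the transfer of these guarantees to the plant, and they point out that an additive norm-bounded uncertainty is unsuitable when the error system is unstable. Other works obtain guarantees for the plant from proportional bounds on the one-step error [4], from IQCs [6], or from regional residual bounds [7]; see [5] for a survey. Such results are sufficient conditions, and they require the error to be small compared with the robustness margin of the model. Since the error and the margin both depend on the lifting, the basic question is whether their ratio can be driven to zero.

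Several obstructions to lifting are known. The closest to this paper is an example of Brunton et al. [8, Section 5.2], in which the square of an unstable coordinate becomes an uncontrollable unstable mode of a three-dimensional lifting. Liu et al. [9] study obstructions caused by multiple limit sets. Shang et al. [10] and Heeg and Worthmann [11] describe the restrictions imposed by exact LTI liftings, and [10] also discusses their stabilizability. Aziz Hanna et al. [12] show that quadratic control Lyapunov functions are restrictive for homogeneous bilinear models. Abuduweili and Liu [13] show that an open-loop stable lifted model cannot match an unstable linearization. These results leave room for an approximate, scheduled lifting of high dimension to be both accurate and robustly stabilizable.

We show that this possibility is limited by the plant itself. The models considered have an unscheduled state matrix, a linear state reconstruction, and an error bounded by the plant signals throughout the envelope. Let $\theta^\star$ be the infimum, over all such models and all controllers, of the closed-loop gain of the normalized error channel. There are four results.

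1. The gain $\theta^\star$ is at least half the relative distance between the unforced backward orbits of the plant and the controlled trajectories of its linearization (Theorem 1). This distance is positive if the dynamics are nonlinear on the unstable subspace near the equilibrium.
2. Consider envelopes of small radius $r$ around a hyperbolic equilibrium with a stabilizable linearization. If the leading nonlinearity has degree $s$, then $\theta^\star$ equals $\kappa r^{s-1}$ up to constant factors and an $o(r^{s-1})$ term (Theorem 2). Here $\kappa$ is the size of that nonlinearity on the unstable subspace, and the factors depend only on $s$ and the linearization.
3. Suppose the equilibrium is hyperbolic and, if it is unstable, satisfies the condition in item 1. Then $\theta^\star=0$ if and only if it is stable and is the only complete orbit in the envelope (Theorem 3).
4. Suppose the dominant eigenvalues are semisimple with modulus $\rho>1$, and the disturbance excites a dominant direction on which the dynamics are nonlinear. Then a fixed small prediction tolerance over $T$ steps forces a robust performance level of order at least $\rho^T$ (Theorem 4).

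The lower bounds compare sets of trajectories, as in gap metric theory [14]. The constructions use delay coordinates [15] and the input factorization of Iacob et al. [3].

Sections 2 and 3 describe the plant and the models. Section 4 proves the first three results, and Section 5 proves the fourth. Examples, limitations, and conclusions follow in Sections 6, 7, and 8.

## 2 Preliminaries

### 2.1 Notation

The Euclidean norm and the induced matrix norm are written $|\cdot|$. For a sequence, $\|\cdot\|_q$ is the $\ell_q$-norm over its index set, and $\|\cdot\|=\|\cdot\|_2$. A matrix is *Schur* if all its eigenvalues have modulus below one, and *hyperbolic* if none has modulus one. The letter $c$ denotes positive constants that may change from line to line.

### 2.2 The Nonlinear System and Its Orbits

The plant is
$$x_{k+1}=F(x_k,u_k,v_k), \tag{1}$$
with state $x_k\in\mathbb R^n$, control $u_k\in\mathbb R^{n_u}$, and disturbance $v_k\in\mathbb R^{n_v}$. The map $F$ is $C^2$ on the whole space, and $F(0,0,0)=0$. The envelope $\mathbb X\times\mathbb U\times\mathbb V$ is a compact neighborhood of the origin. The uncertain initial state lies in an ellipsoid $\mathbb X_0\subseteq\mathbb X$ centered at the origin.

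We write $\tilde u=(u,v)$ and take $e=(x,u)$ as the performance output. Positive penalty weights can be absorbed by scaling the variables.

Let $J$, $G$, and $H$ be the Jacobians of $F$ at the origin with respect to $x$, $u$, and $v$. Set
$$f(x)=F(x,0,0),\qquad \eta(x)=f(x)-Jx .$$
The unstable subspace $\mathbb W$ is the spectral subspace of $J$ for the eigenvalues of modulus above one, and $\Pi$ is its spectral projector.

We call $f$ *nonlinear on a subspace* if that subspace contains arbitrarily small vectors $\xi$ with $\eta(\xi)\ne0$. It is enough that one Taylor term of $\eta$ does not vanish on the subspace.

A *trajectory of length $h$* is a sequence $(x_k,u_k,v_k)_{k=0}^h$ in the envelope that satisfies (1) for $k<h$. An *orbit* is a solution of $y_{k+1}=f(y_k)$. It is *backward* if it is indexed by all $k\le0$, and *complete* if it is indexed by all integers.

If $J$ is hyperbolic, there is a constant $c_0$ such that every finite orbit satisfies
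$$\|y\|_q\le c_0\big(|y_0|+|y_h|+\|(\eta(y_k))_{k<h}\|_q\big),\qquad q=1,2. \tag{2}$$
To see this, solve the stable component forward from $y_0$ and the unstable component backward from $y_h$, and apply Young's inequality.

The next lemma is the classical Lyapunov–Perron construction in the form needed here.

**Lemma 1.** *Suppose $\mathbb W\neq\{0\}$. There are constants $a>1$ and $c_J$, depending only on $J$, such that for each sufficiently small $\xi\in\mathbb W$ there is a backward orbit with*
$$|y_k|\le c_Ja^k|\xi|,\qquad y_{-1}=\xi+O(|\xi|^2).$$
*If $\eta(\xi)\ne0$, then $\eta(y_k)\ne0$ for some $k<0$.*

**Proof.** Choose $a>1$ below the moduli of all unstable eigenvalues. On sequences with norm $\sup_{k\le0}a^{-k}|y_k|$, consider the equation
$$y_k=J^k\xi-\sum_{j=k}^{-1}J^{k-1-j}\Pi\eta(y_j)+\sum_{j<k}J^{k-1-j}(I-\Pi)\eta(y_j),$$
where negative powers are taken on $\mathbb W$. The first term has norm at most $c|\xi|$. The two sums are bounded linear operators applied to $\eta(y)$, because $\sum_i a^i|J^{-i}\Pi|$ and $\sum_i a^{-i}|J^i(I-\Pi)|$ converge.

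On the ball of radius $2c|\xi|$, the map $\eta$ has Lipschitz constant $O(|\xi|)$. The right-hand side is therefore a contraction of this ball, and its fixed point is an orbit. The equation at $k=0$ gives $y_0=\xi+O(|\xi|^2)$, with $y_0=\xi$ if $\eta(y_j)=0$ for all $j<0$. Append $f(y_0)$ and shift the index by one. ∎

## 3 Lifted LPV Models with Approximation Errors

A *lifted model* is a system
$$z_{k+1}=Az_k+B(\delta_k)\tilde u_k+Ew_k,\qquad x_k=Cz_k+Dw_k, \tag{3}$$
where $z_k\in\mathbb R^N$ and $w$ is the normalized approximation error. The matrix $B=[B_u\ \ B_v]$ is affine in a parameter that ranges over a compact box $\Delta\subset\mathbb R^p$ containing zero. The model also includes:

- a continuous lifting function $\Phi:\mathbb X\to\mathbb R^N$ with $\Phi(0)=0$;
- a scheduling map $\mu(z,x,u,v)\in\Delta$ that is continuous at the origin and vanishes there;
- a norm $|\cdot|_{\mathbb I}$ whose unit ball $\mathbb I$ contains $\Phi(\mathbb X_0)$, such as the product of ellipsoids in [1].

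No bound is placed on $N$, $p$, the matrices, or the derivatives of $\Phi$.

The model is *valid over the horizon $T\le\infty$* if, for every trajectory of length $h\le T$, there is a sequence $w$ with
$$\|w\|\le\|(x,u,v)\| \tag{4}$$
such that (3) holds with $z_0=\Phi(x_0)$ and $\delta_k=\mu(z_k,x_k,u_k,v_k)$. The matrices $E$ and $D$ carry the size and structure of the error. Two cases deserve mention.

*One-step models.* Here $\Phi(x)=(x,\bar\Phi(x))$, $C=[I\ \ 0]$, $D=0$, and
$$\Phi(F(x,u,v))=A\Phi(x)+B(\delta)\tilde u+Ew,\qquad |w|\le|(x,u,v)|,$$
for all transitions in the envelope. These models are valid over the infinite horizon, with $z_k=\Phi(x_k)$. A proportional bound $c_x|\Phi(x)|+c_u|u|$, as in [4], implies a bound of this form when $|\Phi(x)|\le c|x|$.

*Prediction errors.* If $E=0$ and $D=\theta I$, validity means that the open-loop simulation error over at most $T$ steps does not exceed $\theta\|(x,u,v)\|$.

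A *controller* selects $u_k$ as any function of $k$ and the values of $z$, $x$, and $\delta$ up to time $k$. It *attains* $(\gamma,\theta)$, with $\gamma,\theta\ge0$, if its closed loop with (3) satisfies
$$\|e\|\le\gamma\big(|z_0|_{\mathbb I}+\|v\|\big)+\theta\|w\| \tag{5}$$
on every interval $[0,h]$, for all $z_0$, $v$, $w$, and all sequences $\delta$ in $\Delta$. We call $\theta$ the *error gain*.

For a linear controller, one may take for $\gamma$ the robust performance level of [1]. Without measurement noise, this is the supremum of $\|e\|$ over $z_0\in\mathbb I$, $\|v\|\le1$, and $\delta$, with $w=0$. For $\theta$ one may take the worst-case induced norm from $w$ to $e$.

The error gain governs the transfer of guarantees. Suppose that a controller for a one-step model attains $(\gamma,\theta)$ with $\theta<1$ and is implemented on the plant. By (4) and (5), every closed-loop trajectory from $\mathbb X_0$ satisfies
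$$\|e\|\le\frac{\gamma+(\gamma+\theta)\|v\|}{1-\theta} \tag{6}$$
while it remains in the envelope. As $\theta\to0$, this becomes the bound for the error-free model.

Let $\gamma_T(\theta)$ be the infimum of all $\gamma$ such that $(\gamma,\theta)$ is attained for some model valid over the horizon $T$, with $\inf\emptyset=\infty$. The *optimal error gain* is
$$\theta^\star=\inf\{\theta\ge0\mid\gamma_\infty(\theta)<\infty\}.$$

The constructions below use the following identity from [3]. For every $C^1$ map $\phi$ on $\mathbb R^n$,
$$\phi(F(x,\tilde u))=\phi(f(x))+b_\phi(x,\tilde u)\tilde u,\qquad b_\phi(x,\tilde u)=\int_0^1\phi'(F(x,t\tilde u))\,\partial_{\tilde u}F(x,t\tilde u)\,dt. \tag{7}$$

## 4 Limits on Robust Control Design

### 4.1 A Lower Bound for All Liftings

An unforced trajectory of (3) is compatible with every scheduling sequence, because $\delta$ multiplies only the input. The model therefore contains the large unforced motions of the plant even when $\delta$ is frozen at zero. At that value, the control can do little more than it does in the Jacobian linearization. We now quantify this observation.

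Let $\mathcal L_h$ be the space of sequences $(x_k,u_k)_{k=0}^h$ with $x_0=0$ and $x_{k+1}=Jx_k+Gu_k$. For a state sequence $x$, define
$$d_h(x)=\operatorname{dist}\big((x,0),\mathcal L_h\big).$$
The map $(x,u)\mapsto(x_{k+1}-Jx_k-Gu_k)_{k<h}$ vanishes on $\mathcal L_h$ and has norm at most $L=1+|[J\ \ G]|$. Hence
$$\|(x_{k+1}-Jx_k)_{k<h}\|\le L\,d_h(x). \tag{8}$$

**Lemma 2.** *Let $\mathcal L$ and $\mathcal M$ be subspaces of equal dimension in a Euclidean space. If $\operatorname{dist}(\ell,\mathcal M)\le\theta\|\ell\|$ for all $\ell\in\mathcal L$, then*
$$\operatorname{dist}(e,\mathcal L)\le\operatorname{dist}(e,\mathcal M)+\theta\|e\|\qquad\text{for all } e.$$

**Proof.** Let the columns of $U$ and $V$ be orthonormal bases of $\mathcal L$ and $\mathcal M$. Since $V^TU$ is square,
$$|(I-VV^T)U|^2=1-\sigma_{\min}(V^TU)^2=|(I-UU^T)V|^2 .$$
Thus $\operatorname{dist}(m,\mathcal L)\le\theta\|m\|$ for all $m\in\mathcal M$. Apply this to the orthogonal projection of $e$ onto $\mathcal M$. ∎

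**Lemma 3.** *Suppose $(\gamma,\theta)$ is attained for a model valid over the horizon $T$. Consider a trajectory of length $h\le T$ with $u=0$, with $v_k=0$ for $k\ge1$, and with $v_0=0$ or $x_0=0$. Then*
$$d_h(x)\le\gamma|\Phi(x_0)|_{\mathbb I}+(\gamma+\theta)|v_0|+2\theta\|x\|. \tag{9}$$
*If $v_0=0$, then (5) is needed only for $\delta=0$ and $v=0$.*

**Proof.** Let $\mathcal M$ be the space of sequences $(Cz_k,u_k)_{k=0}^h$ with $z_0=0$ and $z_{k+1}=Az_k+B_u(0)u_k$. Both $\mathcal M$ and $\mathcal L_h$ are graphs over the input sequence. They therefore have dimension $(h+1)n_u$, whatever the value of $N$.

We first compare these spaces. Fix $\ell\in\mathcal L_h$ with input $\bar u$. For small $t>0$, the plant response from rest to the control $t\bar u$, with $v=0$, stays in the envelope. Its output is $e^t=t\ell+O(t^2)$. Let $w^t$, $z^t$, and $\delta^t$ be supplied by validity. Then $w^t$ and $z^t$ are $O(t)$, so $\delta^t\to0$.

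Run the closed-loop model with $z_0=0$, $v=0$, $\delta=0$, and $w=w^t$, and mark its signals with a prime. By (4) and (5), $\|e'\|\le\theta\|e^t\|$. The difference $\zeta=z^t-z'$ starts at zero and satisfies
$$\zeta_{k+1}=A\zeta_k+B_u(0)(t\bar u_k-u'_k)+o(t).$$
Since $h$ is fixed, $\operatorname{dist}(e^t-e',\mathcal M)=o(t)$. Dividing by $t$ and letting $t\to0$ gives $\operatorname{dist}(\ell,\mathcal M)\le\theta\|\ell\|$.

Now take the trajectory in the statement, with output $e=(x,0)$ and with $w$, $z$, and $\delta$ supplied by validity. Set $\delta'=0$ if $v_0=0$, and $\delta'=(\delta_0,0,\dots,0)$ otherwise. Replacing $\delta$ by $\delta'$ does not change this solution of (3). Run the closed-loop model with $\delta'$ and the same $z_0$, $v$, and $w$. Its output satisfies
$$\|e'\|\le\gamma\big(|\Phi(x_0)|_{\mathbb I}+|v_0|\big)+\theta\big(\|x\|+|v_0|\big).$$

If $v_0\neq0$, the controller observes $z_0=0$ and $x_0=0$ at time zero. It observes the same values when $z_0$, $v$, and $w$ all vanish, so (5) forces $u_0'=0$. In both cases, then, $B_u(\delta'_k)u'_k=B_u(0)u'_k$ for all $k$. Subtracting the two solutions shows that $e-e'\in\mathcal M$. Hence $\operatorname{dist}(e,\mathcal M)\le\|e'\|$, and Lemma 2 gives (9). ∎

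For a backward orbit $y$, write $y^h=(y_{-h},\dots,y_0)$. Define
$$\nu=\sup_y\ \limsup_{h\to\infty}\frac{d_h(y^h)}{\|y^h\|}\in[0,1],$$
where $y$ ranges over the nonzero backward orbits in $\mathbb X$. If there are none, set $\nu=0$. This number depends only on the plant and the envelope.

**Theorem 1.** *If a controller attains $(\gamma,\theta)$ for a model valid over the infinite horizon, even if only for $\delta=0$ and $v=0$, then $\theta\ge\nu/2$. Consequently,*
$$\theta^\star\ge\nu/2 .$$
*Moreover, $\nu>0$ in each of the following cases:*

*(i) $f$ is nonlinear on $\mathbb W$;*

*(ii) $J$ is hyperbolic and $\mathbb X$ contains a backward orbit that is not square summable.*

**Proof.** Applying Lemma 3 to $y^h$ gives
$$\frac{d_h(y^h)}{\|y^h\|}\le\gamma\frac{|\Phi(y_{-h})|_{\mathbb I}}{\|y^h\|}+2\theta .$$
If $y$ is square summable, then $\Phi(y_{-h})\to0$. Otherwise $\|y^h\|\to\infty$, while $\Phi$ is bounded on $\mathbb X$. In either case the first term on the right tends to zero, so $\nu\le2\theta$.

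In case (i), Lemma 1 gives a square-summable backward orbit in $\mathbb X$ with $\eta(y_k)\ne0$ for some $k<0$. By (8),
$$\nu\ge\frac{|\eta(y_k)|}{L\|y\|}>0. \tag{10}$$
In case (ii), inequalities (2) and (8) give $\|y^h\|\le c+c_0L\,d_h(y^h)$. Hence $\nu\ge1/(c_0L)$. ∎

The sequence $\delta=0$ is generated by the plant at rest. Rate bounds and other refinements of the scheduling set therefore cannot avoid the theorem.

The next corollary restates the bound for the static nonstationary controllers of [1]. Let $\gamma_{\rm nom}$ be the robust performance level with $w=0$. Let $\gamma_{\rm rob}$ be the same supremum when every $w\in\ell_2$ satisfying the IQC (4) is admitted.

**Corollary 1.** *Consider a one-step model and a gain $K$ for which $A_K=A+B_u(0)K$ is Schur. Then*
$$\max_{|\lambda|=1}\left|\begin{bmatrix}C\\K\end{bmatrix}(\lambda I-A_K)^{-1}E\right|\ge\frac\nu2. \tag{11}$$
*In particular, if $\nu>0$, no one-step model with $E=0$ has a stabilizable pair $(A,B_u(0))$. Furthermore, every controller $u_k=K_k(\delta_k)z_k$ with $K_k(0)=K$ for all large $k$ satisfies*
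$$\gamma_{\rm rob}\ge\gamma_{\rm nom}\big/\sqrt{1-\nu^2/4}.$$

**Proof.** For $\delta=0$ and $v=0$, the feedback $u=Kz$ satisfies (5) with some finite $\gamma$ and with $\theta$ equal to the left-hand side of (11). Theorem 1 gives (11).

For the last claim, we may assume $\nu>0$. Setting $v$ and $\delta$ to zero after a late time produces nominal responses $e^0\in\ell_2$ whose norms approach $\gamma_{\rm nom}$. Fix one, and fix $0<\theta<\nu/2$.

By (11), some nonzero $w\in\ell_2$ has a response $e^w$ under the gain $K$ with $\|e^w\|\ge\theta\|w\|$. Scale it to any size with $(1-\theta^2)\|w\|^2<\|e^0\|^2$, and add it to the nominal experiment after a delay. As the delay grows,
$$\|e\|^2\to\|e^0\|^2+\|e^w\|^2>\|w\|^2 .$$
Thus (4) eventually holds, and $\gamma_{\rm rob}\ge\|w\|$. Take suprema over the scaling, $\theta$, and $e^0$. ∎

For $E=\epsilon I$, inequality (11) says that the small-gain margin against one-step errors is at most $2\epsilon/\nu$. When $\nu>0$, the margin therefore vanishes at least as fast as the error.

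**Remark 1.** Theorem 1 does not rely on treating $\delta$ as an independent uncertainty. Its proof needs only that, for each $(z_0,w)$, some input makes the frozen model satisfy (5) on $[0,h]$ with $v=0$.

Suppose instead that this holds for the nonlinear model with $\delta_k=\mu(z_k,x_k,u_k,0)$, and only for $(z_0,w)$ near zero. Apply it to $(tz_0,tw)$ to obtain inputs $u^t=O(t)$, along which $\delta\to0$. Any limit point of $u^t/t$ is an input of the required kind. The bound thus also covers local designs that treat a bilinear model exactly.

### 4.2 Sharpness on Small Envelopes

The next result identifies the part of the nonlinearity that lifting can remove. Let $\theta^\star(r)$ be the optimal error gain when $\mathbb X$, $\mathbb U$, and $\mathbb V$ are balls of radius $r$ centered at the origin.

**Theorem 2.** *Suppose that $J$ is hyperbolic and $(J,G)$ is stabilizable. Let $F$ be $C^s$, $s\ge2$, with no Taylor terms of degrees strictly between $1$ and $s$. Let $\eta_s$ be the Taylor term of $\eta$ of degree $s$, and set*
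$$\kappa=\max\{|\eta_s(\xi)|\mid\xi\in\mathbb W,\ |\xi|\le1\}.$$
*There are constants $c_1,c_2>0$, depending only on $J$, $G$, and $s$, such that*
$$c_1\kappa\le\liminf_{r\to0}\frac{\theta^\star(r)}{r^{s-1}}\le\limsup_{r\to0}\frac{\theta^\star(r)}{r^{s-1}}\le c_2\kappa .$$
*The upper bound is obtained with one-step models and a constant state feedback.*

**Proof.** For the lower bound, assume $\kappa>0$ and let $\xi$ be a unit maximizer. Apply Lemma 1 to $t\xi$ with $t=r/c_J$. The resulting orbit lies in $\mathbb X$ and satisfies
$$\|y\|\le r(1-a^{-2})^{-1/2},\qquad |\eta(y_{-1})|=(\kappa+o(1))t^s .$$
Theorem 1 and (10) give the claim.

For the upper bound, divide all signals by $r$. This leaves $\theta^\star$ unchanged and turns the envelope into a product of unit balls. Put $\epsilon=r^{s-1}$. The nonlinear part of the rescaled $F$, divided by $\epsilon$, converges in $C^1$ on bounded sets to the degree-$s$ Taylor term of the original $F$.

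Let $Q$ be the orthogonal projector onto $\mathbb W$. Let $\chi$ be smooth, compactly supported, and equal to one on the unit ball. The map
$$\Psi(x)=\chi(x)\big(\eta_s(x)-\eta_s(Qx)\big)$$
is Lipschitz and vanishes on $\mathbb W$. Since $J^j(I-\Pi)\to0$, there are numbers $\beta_j\to0$ with
$$|\Psi(J^jx)|=|\Psi(J^jx)-\Psi(J^j\Pi x)|\le\beta_j|x| .$$

Fix $M$, and define $\psi_j(x)=\epsilon\Psi(J^jx)$ and $\Phi=(x,\psi_0,\dots,\psi_M)$. By (7), every transition $x\mapsto x^+$ in the envelope satisfies
$$\begin{aligned}
x^+&=Jx+\psi_0(x)+\big([G\ \ H]+O(\epsilon)\big)\tilde u+q, & |q|&\le\epsilon(\kappa+o(1))|x|,\\
\psi_j(x^+)&=\psi_{j+1}(x)+O(\epsilon)\tilde u+q_j, & |q_j|&\le O(\epsilon^2)|x|,
\end{aligned}$$
for $0\le j\le M$. The estimates are uniform over the envelope as $r\to0$ with $M$ fixed.

As scheduling parameters, use the entries of the input matrices minus their values at the origin. They lie in a box of size $O(\epsilon)$. Treat $q$, $(q_j)_{j\le M}$, and $\psi_{M+1}(x)$ as three error terms. Each is bounded by a coefficient times $|x|$, and we write it as $\sqrt3$ times that coefficient times one block of $w$. Then $|w|\le|x|$, so we have a one-step model.

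Choose $K$ with $J+GK$ Schur, and set $u=Kx$. There is a constant $g$, determined by $J$, $G$, and $K$, such that $x^+=(J+GK)x+d$ implies $\|e\|\le g(|x_0|+\|d\|)$. The remaining blocks of the model form a shift register. Hence, for every $\delta$, the forcing $d$ in the closed-loop model satisfies
$$\|d\|\le O(1)\big(|z_0|+\|v\|\big)+O(\epsilon)\|e\|+\sqrt3\,\epsilon\big(\kappa+\beta_{M+1}+o(1)\big)\|w\| .$$
For small $r$, the term $O(\epsilon)\|e\|$ can be absorbed into the left-hand side of the bound on $\|e\|$. This gives (5), and therefore
$$\limsup_{r\to0}\theta^\star(r)/\epsilon\le\sqrt3\,g(\kappa+\beta_{M+1}).$$
Let $M\to\infty$. ∎

To leading order, lifting and scheduling remove all the nonlinearity in the inputs and away from $\mathbb W$, but not the nonlinearity on $\mathbb W$. The Jacobian model $\Phi(x)=x$, with its Taylor remainder as the error, already attains $\theta=O(r^{s-1})$. When $\kappa>0$, no lifting improves on it by more than a factor independent of $r$ and $N$.

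### 4.3 When the Error Can Be Made Negligible

We return to envelopes of arbitrary size.

**Lemma 4.** *Suppose that $J$ is hyperbolic and $\mathbb X$ contains no nonzero complete orbit. Let $\sigma>0$, $\sigma\ne1$, satisfy $\sup_j\sigma^{-j}|J^j|<\infty$, and put $S_M=\sum_{j=0}^M\sigma^j$. There is a constant $c$ such that, for every $M\ge1$, the controller $u=0$ attains*

*(i) $(cS_M,\,c\sigma^{M+1})$ for a one-step model of dimension $n(M+1)$;*

*(ii) $(cS_M,\,0)$ for a model with $E=0$ and $D=0$ that is valid over the horizon $M$.*

**Proof.** Choose an open ball $\mathbb B$ about the origin on which $|\eta(x)|\le|x|/(2c_0)$. There is an integer $m$ such that every orbit $y_{-m},\dots,y_m$ in the closed $1/m$-neighborhood $\mathbb X'$ of $\mathbb X$ has $y_0\in\mathbb B$. Otherwise, a diagonal argument would give a complete orbit in $\mathbb X$ with $y_0\notin\mathbb B$.

Every finite orbit in $\mathbb X'$ thus has at most $2m$ points outside $\mathbb B$. By (2), it satisfies $\|y\|_1\le c+\frac12\|y\|_1$. These orbits are therefore uniformly bounded in $\ell_1$.

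In the norm $|x|_*=\sup_{j\ge0}\sigma^{-j}|J^jx|$ we have $|J|_*\le\sigma$. On $\mathbb X'$ it follows that
$$|f'(x)|_*\le\sigma(1+c|x|),\qquad |f(x)|_*\le\sigma(1+c|x|)\,|x|_* . \tag{12}$$
Multiplying along an orbit and using the $\ell_1$ bound gives
$$|(f^j)'(x)|+|f^j(x)|\le c\sigma^j\qquad\text{if }x,f(x),\dots,f^{j-1}(x)\in\mathbb X'. \tag{13}$$

Let $\chi$ be smooth, with values in $[0,1]$, equal to one on $\mathbb X$, and supported in $\mathbb X'$. Define
$$\phi_j(x)=f^j(x)\prod_{i=0}^{j-1}\chi(f^i(x)).$$
Then $\phi_0(x)=x$, $\phi_j(0)=0$, and $\phi_j\circ f=\phi_{j+1}$ on $\mathbb X$. The derivative $\phi_j'(x)$ vanishes unless the condition in (13) holds, and in that case
$$|\phi_j'(x)|\le c\sigma^j+c\,|f^j(x)|\sum_{i<j}\sigma^i\le c\sigma^j .$$
For $\sigma<1$, the last step uses (13). For $\sigma>1$, it uses the boundedness of $f(\mathbb X')$.

Take $\Phi=(\phi_0,\dots,\phi_M)$. By (7), on the envelope,
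$$\phi_j(F(x,\tilde u))=\phi_{j+1}(x)+b_j(x,\tilde u)\tilde u,\qquad |b_j|\le c\sigma^j,\qquad|\phi_{M+1}(x)|\le c\sigma^{M+1}|x| .$$
Let $A$ be the block upward shift, and let $E$ be $c\sigma^{M+1}$ times the injection into the last block. As parameters, use the entries of $\sigma^{-j}(b_j(x,\tilde u)-b_j(0,0))$. They lie in a box whose side is independent of $M$, so block $j$ of $B(\delta)$ has norm at most $c\sigma^j$ throughout the box. Let $\mathbb I$ be the product of $\mathbb X_0$ and a ball of radius $cS_M$.

This is a one-step model. With superscripts denoting blocks, its output is
$$x_k=z_0^{(k)}+\sum_{j=0}^MB^{(j)}(\delta_{k-1-j})\tilde u_{k-1-j}+c\sigma^{M+1}w_{k-1-M},$$
where nonexistent blocks and negative times contribute zero. Setting $u=0$ and taking norms proves (i).

The error $w$ does not affect $x_0,\dots,x_M$, and the scheduling map does not depend on $z$. The same model with $E=0$ is therefore valid over the horizon $M$, which proves (ii). ∎

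For hyperbolic $J$, the assumption on complete orbits holds whenever $\mathbb X\subseteq\mathbb B$. Indeed, (2) first shows that a complete orbit in $\mathbb B$ is summable, and then, on growing intervals, that it is zero.

**Theorem 3.** *Suppose that $J$ is hyperbolic, and that $\mathbb W=\{0\}$ or $f$ is nonlinear on $\mathbb W$. The following statements are equivalent:*

*(a) $\theta^\star=0$;*

*(b) $J$ is Schur and $\mathbb X$ contains no nonzero complete orbit;*

*(c) $\sup_{\theta>0}\gamma_\infty(\theta)<\infty$.*

*If they hold, one-step models of dimension $O(\log(1/\theta))$ suffice in (c) as $\theta\to0$.*

**Proof.** Assume (a). By Theorem 1(i), $\mathbb W=\{0\}$, so $J$ is Schur and the origin is Lyapunov stable. Suppose that a complete orbit in $\mathbb X$ has $y_0\neq0$. Stability prevents $y_k\to0$ as $k\to-\infty$, so its backward half is not square summable. Theorem 1(ii) then contradicts (a). This proves (b).

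Under (b), apply Lemma 4(i) with $\sigma$ strictly between the spectral radius of $J$ and one. This gives (c) and the bound on the dimension. Finally, (c) implies (a) by definition. ∎

Some assumption on $\mathbb W$ is necessary, since a stabilizable linear plant has $\theta^\star=0$ even if it is unstable. For nonlinear plants, the obstruction can be removed by applying feedback before lifting.

**Corollary 2.** *Let $\alpha:\mathbb R^n\to\mathbb R^{n_u}$ be $C^2$, with $\alpha(0)=0$ and $J+G\alpha'(0)$ Schur. Suppose $\mathbb X$ lies in the basin of attraction of the origin for $x^+=F(x,\alpha(x),0)$. Then the plant $F(x,\alpha(x)+u,v)$ has one-step models for which $u=0$ yields (6) with bounded $\gamma$ and arbitrarily small $\theta$.*

**Proof.** Attraction to an asymptotically stable equilibrium is uniform on compact subsets of its basin. Every complete orbit in $\mathbb X$ is therefore zero, and Lemma 4(i) applies with $\sigma<1$. ∎

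## 5 Prediction Horizon and Robust Performance

Lifted models are usually trained to predict over a finite horizon $T$ and are then used without an error channel. Suppose that the relative simulation error over this horizon is at most $\theta$, and that a linear controller fed by $z$ has robust performance level $\gamma$. With $E=0$ and $D=\theta I$, this controller attains $(\gamma,\theta)$. Thus $\gamma\ge\gamma_T(\theta)$, and the next result applies to the nominal levels computed in such designs.

**Theorem 4.** *Suppose that $J$ has spectral radius $\rho>1$ and that its eigenvalues of modulus $\rho$ are semisimple, with spectral projector $\Pi_\rho$. Suppose that $f$ is nonlinear on the range of $\Pi_\rho H$. There are positive constants $\theta_0$, $c_1$, and $T_0$ such that*
$$\gamma_T(\theta)\ge c_1\rho^T\qquad\text{for }0\le\theta\le\theta_0\text{ and }T_0\le T<\infty.$$
*If, in addition, $J$ is hyperbolic and $\mathbb X$ contains no nonzero complete orbit, then for some constant $c_2$, and the same $\theta$ and $T$,*
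$$c_1\rho^T\le\gamma_T(\theta)\le\gamma_T(0)\le c_2\rho^T .$$

**Proof.** The matrices $R_k=\rho^{-k}J^k$ are bounded. The upper bound is thus Lemma 4(ii) with $\sigma=\rho$ and $M=T$.

For the lower bound, fix a small $\bar v$ such that $\xi=\Pi_\rho H\bar v$ has $\eta(\xi)\ne0$. For each $k$, consider the plant response on $[0,k+2]$ with $x_0=0$, $u=0$, and the single impulse $v_0=\rho^{-k}\bar v$.

Use the norm $|\cdot|_*$ with $\sigma=\rho$. Then $|x_1|_*\le b|\bar v|\rho^{-k}$ for a constant $b$, and (12) holds near the origin. By induction,
$$|x_j|_*\le2b|\bar v|\rho^{j-1-k},\qquad1\le j\le k+2. \tag{14}$$
Indeed, as long as (14) holds, the product of the factors $1+c|x_j|$ is at most $\exp(c|\bar v|)\le2$. For small $\bar v$, all these responses lie in the envelope and satisfy $\|x\|\le1$.

Set $m_k=\max_{1\le j\le k+1}|\eta(x_j)|$. We claim that there is $\epsilon>0$ such that
$$k\ge1/\epsilon\ \text{ and }\ |R_k-\Pi_\rho|\le\epsilon\quad\Longrightarrow\quad m_k\ge\epsilon . \tag{15}$$
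If not, there is a sequence $k\to\infty$ along which $R_k\to\Pi_\rho$ and $m_k\to0$. We have
$$x_{k+1}=J^kx_1+\sum_{i=0}^{k-1}J^i\eta(x_{k-i}).$$
The first term is $R_kH\bar v+O(\rho^{-k})$ and tends to $\xi$. By (14), term $i$ of the sum is bounded by $c\min\{\rho^im_k,\rho^{-i}\}$, so the sum tends to zero by dominated convergence. Thus $x_{k+1}\to\xi$. Since $|\eta(x_{k+1})|\le m_k$, this gives $\eta(\xi)=0$, a contradiction.

The integers $k$ that satisfy the hypothesis of (15) have bounded gaps. This is because $R_k(I-\Pi_\rho)\to0$, while $R_k\Pi_\rho$ is a rotation on a torus in suitable coordinates, and the return times of such a rotation have bounded gaps. For every large $T$, we can therefore choose such a $k$ with $T-c\le k\le T-2$.

If $(\gamma,\theta)$ is attained over the horizon $T$, then (8), (9), and (15) give
$$\epsilon/L\le(\gamma+\theta)\rho^{-k}|\bar v|+2\theta .$$
For $\theta\le\theta_0:=\epsilon/(4L)$, it follows that $\gamma\ge\epsilon\rho^k/(2L|\bar v|)-\theta_0$. This proves the lower bound. ∎

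**Remark 2.** Suppose that $J$ is invertible, as it is for sampled systems, and that $\mu$ depends only on $(x,u,v)$. The lower bound then holds even if (5) is required only for scheduling sequences generated by plant trajectories.

To see this, solve $F(\bar x,0,-v_0)=0$ for $\bar x=O(|v_0|)$. The trajectory from $\bar x$ with impulse $-v_0$ is at rest from time one, so its scheduling sequence is $(\delta_0,0,0,\dots)$. Subtract its model solution from that of the unforced orbit of $\bar x$. The difference solves (3) with this scheduling sequence, with $z_0=0$ and impulse $v_0$, and with
$$x=(0,f(\bar x),f^2(\bar x),\dots),\qquad\|w\|\le\|x\|+O(|v_0|).$$
The argument of Lemma 3 now gives (9), with $\theta|v_0|$ replaced by $c\theta|v_0|$. Since $f(\bar x)=Hv_0+O(|v_0|^2)$, the rest of the proof of Theorem 4 is unchanged.

## 6 Illustrative Examples

### 6.1 Inverted Pendulum

Consider $\ddot q=\sin q+u+v$, sampled with a zero-order hold of any period. Suppose the envelope contains the hanging equilibrium $(\pi,0)$, which is a constant backward orbit $y$. The solutions of $x=Jx+Gu$ form the line spanned by $(q,\dot q,u)=(1,0,-1)$. The point $(\pi,0,0)$ is at distance $\pi/\sqrt2$ from this line.

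Let $\ell$ be the projection of $(y^h,0)$ onto $\mathcal L_h$, so that $\|\ell\|\le\pi\sqrt{h+1}$. Summing its state equation shows that its time average is within $O(h^{-1/2})$ of the line. By the Cauchy–Schwarz inequality,
$$d_h(y^h)\ge\sqrt{h+1}\,\big(\pi/\sqrt2-o(1)\big).$$
Hence $\nu\ge1/\sqrt2$. Theorem 1 gives $\theta^\star>0.35$, for every sampling period and every lifting dimension.

### 6.2 Double Pendulum

Consider the sampled frictionless double pendulum with torque and disturbance at the first joint. Write $a_1,\dots,a_5$ for the physical constants listed in [1]. About the upright position, the linearization is $M\ddot q=Sq+(u+v,0)^T$, with positive definite matrices
$$M=\begin{bmatrix}a_1+a_2+2a_3&a_2+a_3\\a_2+a_3&a_2\end{bmatrix},\qquad S=\mathtt g\begin{bmatrix}a_4+a_5&a_5\\a_5&a_5\end{bmatrix}.$$
Because $a_3\neq0$, the vector $(0,1)^T$ is not an eigenvector of $M^{-1}S$. The eigenvalues $\omega_1^2>\omega_2^2>0$ of this matrix are therefore distinct, and the torque excites both modes. Thus $J$ has four simple eigenvalues $e^{\pm\omega_i\Delta t}$, and the range of $\Pi_\rho H$ is the dominant eigenline.

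The map $f$ is real analytic. If $\eta$ vanished on a segment of this line, it would vanish on the whole line. An unforced orbit on the line would then have unbounded velocity, which contradicts conservation of energy. Hence $f$ is nonlinear on this line.

It follows that $\theta^\star>0$ on every envelope, however small. Moreover, $\gamma_T(\theta)\ge c_1e^{\omega_1T\Delta t}$ for small $\theta$ and large $T$. On sufficiently small envelopes, this order of growth is exact.

## 7 Limitations

The results do not rule out useful guarantees for unstable plants, since (6) requires only $\theta<1$. They show that the error cannot be made negligible. The lower bound on $\theta^\star$ is matched only up to constant factors on small envelopes. For general envelopes, Theorem 3 decides only whether $\theta^\star$ vanishes, and it excludes nonhyperbolic equilibria.

The model class also matters. The lower bounds do not cover a scheduled state matrix, a nonlinear reconstruction of $x$, error descriptions that do not imply (4), or certificates imposed only on the set $z=\Phi(x)$. Validity is required on all trajectories in the envelope, including unforced ones. Theorem 4 therefore does not conflict with the experiments in [1], which use average losses on closed-loop data over short horizons.

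Finally, the constructions assume that $F$ is known and that the state is measured without noise. Their scheduling maps depend on the inputs as well as the state, although their controllers do not use these maps.

## 8 Conclusion

For lifted models with an unscheduled state matrix and a linear state reconstruction, nonlinearity on the unstable subspace sets a limit that no increase in dimension removes. A smaller proportional error forces a smaller bound on the robustness margin. Under the conditions of Theorem 4, a longer accurate prediction horizon forces an exponentially larger performance level. Lifting a prestabilized plant removes the obstruction on compact subsets of its basin of attraction. The exact value of $\theta^\star$ on large envelopes remains open.

## References

[1] S. Sinha and M. Farhood. Robust control design and analysis based on lifting linearization of nonlinear systems under uncertain initial conditions. arXiv:2507.23139, 2025.

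[2] M. Korda and I. Mezić. Linear predictors for nonlinear dynamical systems: Koopman operator meets model predictive control. *Automatica*, 93, 2018.

[3] L. C. Iacob, R. Tóth, and M. Schoukens. Koopman form of nonlinear systems with inputs. *Automatica*, 162, 2024.

[4] R. Strässer, M. Schaller, K. Worthmann, J. Berberich, and F. Allgöwer. SafEDMD: A certified learning architecture tailored to data-driven control of nonlinear dynamical systems. arXiv:2402.03145, 2024.

[5] R. Strässer, K. Worthmann, I. Mezić, J. Berberich, M. Schaller, and F. Allgöwer. An overview of Koopman-based control: From error bounds to closed-loop guarantees. arXiv:2509.02839, 2025.

[6] M. Eyuboglu and A. Karimi. Koopman-based data-driven robust control of nonlinear systems using integral quadratic constraints. Preprint, 2024.

[7] B. Kürkçü, C. Phan, A. Zecevic, and M. Khanbaghi. Model-based Koopman–Galerkin lifting for guaranteed H-infinity output feedback control of nonlinear systems. arXiv:2610.07299, 2026.

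[8] S. L. Brunton, B. W. Brunton, J. L. Proctor, and J. N. Kutz. Koopman invariant subspaces and finite linear representations of nonlinear dynamical systems for control. *PLoS ONE*, 11(2), 2016.

[9] Z. Liu, N. Ozay, and E. D. Sontag. Properties of immersions for systems with multiple limit sets with implications to learning Koopman embeddings. *Automatica*, 2025.

[10] X. Shang, M. Haseli, J. Cortés, and Y. Zheng. On the existence of Koopman linear embeddings for controlled nonlinear systems. arXiv:2602.14537, 2026.

[11] J. Heeg and K. Worthmann. Limitations of LTI Koopman modeling for nonlinear control systems. arXiv:2604.25290, 2026.

[12] S. L. N. Aziz Hanna, N. Hoischen, S. Hirche, and A. Lederer. On the existence of quadratic control Lyapunov functions for Koopman-operator based bilinear systems. arXiv:2604.09267, 2026.

[13] A. Abuduweili and C. Liu. Making Koopman control guarantees hold on robots. arXiv:2611.20402, 2026.

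[14] T. T. Georgiou and M. C. Smith. Robustness analysis of nonlinear feedback systems: An input-output approach. *IEEE Transactions on Automatic Control*, 42(9), 1997.

[15] H. Arbabi and I. Mezić. Ergodic theory, dynamic mode decomposition, and computation of spectral properties of the Koopman operator. *SIAM Journal on Applied Dynamical Systems*, 16(4), 2017.
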